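# Feedback from responses to grid points in longitudinal and functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The times at which a curve is measured can be associated with its values for two reasons. The recorded values may influence when the next measurement is taken, or both may be driven by latent processes. We separate these explanations in a model where responses carry independent Gaussian noise and the intensity of the grid points is a latent process times a subject-specific function of the observed history. Under tail bounds and continuity of that function in time, the immediate causal effect of a response on the intensity is identified. The latent processes need not be smooth, Gaussian, of finite rank or mutually independent. Effects at positive lags are in general not identified. For smooth feedback and latent paths with Hölder exponent $s>0$, we construct asymptotically normal estimators and prove that the minimax rate for a proportional feedback coefficient, from $n$ sparsely observed subjects, is $n^{-2s/(4s+1)}$. If the log-intensity depends linearly on the latest response only, the Hölder norms are bounded, and the known baseline rate $r$ is at least some positive power of $n$, the optimal rate is the parametric rate $(nr)^{-1/2}$ for every $s>0$.

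*Key words:* Causal inference; doubly-stochastic process; informative sampling; marked point process; minimax rate.

## 1 Introduction

Longitudinal and sparse functional data consist of pairs $(x_{ij},y_{ij})$, $j=1,\dots,m_i$, recorded on subjects $i=1,\dots,n$, with
$$y_{ij}=G_i(x_{ij})+\eta_{ij},\tag{1}$$
where $G_i$ is a latent curve and $\eta_{ij}$ is noise. In observational studies the grid points $x_{ij}$ are often associated with the curves. Gervini and Baur (2020) measure this association by treating the grid as a Cox process whose log-intensity $\log\Lambda_i$ is jointly Gaussian with $G_i$, each with finitely many components.

Their application to online auctions shows what such a model leaves open. They find that bidding patterns are correlated with price trajectories. The hypothesis behind the analysis, however, is causal: a low current price is thought to provoke late bids. They note that their model is not meant to settle this. In fact it assumes that, given $(\Lambda,G)$, recorded prices have no effect on bidding. The same question arises in medical records, where a patient with an abnormal test may return early because of the result or because of the underlying illness.

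In this paper we show that the noise in (1) answers the question for immediate effects. Take two consecutive points that nearly coincide. The curve cancels from the difference of their responses, leaving two noise terms. The second cannot have influenced the occurrence of the pair, but the first can. Any asymmetry of the difference is therefore due to feedback. For example, let the intensity be $\Lambda(t)e^{\theta Y(t)}$, with $Y(t)$ the latest response, and let the noise be $N(0,\sigma^2)$. Then the limiting distribution of the difference is $N(\theta\sigma^2,2\sigma^2)$, however $\Lambda$ and $G$ are related.

Our theorems assume independent Gaussian noise and a curve $G$ that is not altered by being observed. They are of three kinds.

1. Under tail bounds and continuity of the feedback in time, the whole dose–response curve of the immediate effect is identified, even for discontinuous $\Lambda$ and $G$. At positive lags identification fails in general (Theorems 2 and 3).
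2. With $s$-Hölder paths and smooth feedback, a proportional coefficient $\theta$ can be estimated at rate $n^{-2s/(4s+1)}$, with normal limits and a test of no feedback. For every $s>0$ this rate is optimal, already in the example above (Theorems 6 and 9).
3. In that example, with bounded Hölder norms and the intensity multiplied by a known $r\ge n^{\varepsilon}$, the parametric rate $(nr)^{-1/2}$ is attained for any $\varepsilon>0$ and $s>0$. This includes a single subject with $r\to\infty$ (Theorem 11).

Most work on informative grids allows one of the two mechanisms. Lipsitz et al. (2002) and Lin et al. (2004) let visits depend on the observed past, while Weaver et al. (2023) and Xu et al. (2024) let them depend on latent variables. Telling contagion from heterogeneity is an old problem (Bates and Neyman, 1952). Bonhomme et al. (2025) characterize the moment conditions for panel and duration models that have both, but their heterogeneity is constant in time. For Hawkes processes, Mossel and Sridhar (2026) detect excitation under nonstationarity, and Jung and Lee (2026) separate it from symmetric Cox factors. We know of no earlier optimal rates for the effect of a response when both the intensity and the response curve are unknown subject-specific functions.

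Several ideas are borrowed. Measurement error as a source of randomization is due to Eckles et al. (2020), and the second response of a pair acts as a proxy in the sense of Miao et al. (2018). Close pairs give exponents with denominator $4s+1$ in variance estimation (Robins et al., 2008; Shen et al., 2020). Complex interpolation was used for mixture problems by Polyanskiy et al. (2017). The estimating equation of Section 3.2 is orthogonal of higher order, as in Mackey et al. (2018).

## 2 Latent variable model with feedback

### 2.1 The model

Subjects are independent and identically distributed, and are observed on $[0,1]$. A history is a list $H=((x_1,y_1),\dots,(x_j,y_j))$ with $x_1\le\dots\le x_j$, and we set $x_0=y_0=0$. Let $H_j$ be the first $j$ observations of a subject and $m$ the total number.

Each subject has a latent triple $U=(\Lambda,G,\rho)$ of jointly measurable random functions, with $\Lambda,\rho>0$. The three may be arbitrarily dependent. Given $(U,H_j)$, the next point has hazard
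$$\lambda(t\mid H_j)=\Lambda(t)\,\rho(t,H_j),\qquad x_j\le t\le1,\tag{2}$$
and $\lambda=0$ after time 1. Its response is $y_{j+1}=G(x_{j+1})+\eta_{j+1}$, where $\eta_{j+1}\sim N(0,\sigma^2)$ is independent of $(U,H_j,x_{j+1})$.

The Cox model is the case $\rho=1$. The *current-response model* is
$$\lambda(t)=\Lambda(t)\exp\{\theta Y(t)\},\tag{3}$$
where $Y(t)$ is the last response strictly before $t$, or zero if there is none.

Let $\|f\|_s$ be the Hölder norm. It is the sum of the sup-norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of order $s-\lceil s\rceil+1$, of the last one. For fixed $L\ge2$ and $s>0$ we use the following assumptions.

**A1** $1/L\le\sigma\le L$, and $\sup_t\{|\log\Lambda(t)|+|G(t)|\}\le K$ for some $K=K(U)$ with $E\exp(K^2/L)\le L$. The function $\rho(t,H)$ is continuous in $t$, and $|\log\rho(t,H)|\le L(1+|y_j|)$.

**A2** $\|\log\Lambda\|_s+\|G\|_s\le K$. The partial derivatives of $\rho(t,H)$ in $(x_1,\dots,x_j,t)$ of order at most $3s+1$ are continuous and bounded by $\exp\{L(1+\max_i|y_i|)\}$.

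**A3** There is a nonrandom $\theta\in[-L,L]$ such that $\rho(x_j,H)e^{-\theta y_j}$ does not depend on $y_j$, for $j\ge1$.

By Fernique's theorem, Gaussian $\log\Lambda$ and $G$ with $s$-Hölder paths meet the conditions on $K$ for large $L$. Assumption A3 concerns only the instant after a point, and it holds in model (3) when $|\theta|\le L$.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend on $L$, $s$ and the fixed ingredients of each statement, but not otherwise on the model, nor on $n$, $h$ or $r$. Note that $Ee^{CK}$ is bounded under A1.

**Lemma 1.** *Under A1, for any $b>0$ and $p\ge1$, $E\{(\sum_{j=0}^m e^{b|y_j|})^p\mid U\}\le Ce^{CK}$.*

*Proof.* Condition on $U$ and let $B=\exp\{K+L(2+K)\}$. If $|\eta_j|\le1$, the hazard after $x_j$ is at most $B$. So, given $(H_{j-1},x_j)$, the interval $(x_j,x_j+1/B]$ is empty with probability at least $c$. At most $B+1$ points can be followed by such an empty interval. Hence $m$ is stochastically dominated by the number of Bernoulli$(c)$ trials needed for $\lfloor B\rfloor+2$ successes, and $E(m^{2p}\mid U)\le CB^{2p}$.

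Since $\eta_j$ is independent of $\{m\ge j\}$, Minkowski's inequality bounds the conditional $L^p$ norm of the sum by
$$1+Ce^{bK}\sum_{j\ge1}P(m\ge j\mid U)^{1/p}\le Ce^{bK}B^2.\qquad\square$$

### 2.2 Identifiability

Fix an infinitely differentiable weight $w\ge0$, not identically zero, with compact support in $(0,1)$. Let $H_j^a$ be $H_j$ with $y_j$ replaced by $y_j+a$, and define
$$R_\delta(a)=E\sum_{j=1}^m w(x_j)\,\lambda(x_j+\delta\mid H_j^a)\exp\Big\{-\int_{x_j}^{x_j+\delta}\lambda(t\mid H_j^a)\,dt\Big\}.\tag{4}$$
This aggregates the density that the next point would have at lag $\delta$ if the recorded response were shifted by $a$, with $U$ and the past held fixed. The immediate dose–response curve is $R=R_0$.

A *test function* is a continuous $g$ with $|g(d)|\le Ce^{C|d|}$.

**Theorem 2.** *Under A1 there is a finite measure $\tau$ on $\mathbb R$ such that, for every test function,*
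$$\tau(g):=\int g\,d\tau=\lim_{h\downarrow0}\frac1h\,E\sum_{j=1}^{m-1}w(x_j)\,g(y_j-y_{j+1})\,1\{x_{j+1}-x_j\le h\}.$$
*For $g_b(d)=e^{bd}$,*
$$\tau(g_b)=e^{b^2\sigma^2}R(b\sigma^2),\qquad \sigma^2=\lim_{b\to\infty}b^{-2}\log\tau(g_b).\tag{5}$$
*So the distribution of the data determines $\sigma$ and $R$. If A3 also holds, $\tau/R(0)$ is the $N(\theta\sigma^2,2\sigma^2)$ distribution.*

*Proof.* Let $\bar g(d)=Eg(d-\eta)$, which is continuous. Given $(U,H_j)$, the $j$th term divided by $h$ has expectation
$$\frac{w(x_j)}h\int_{x_j}^{x_j+h}\lambda(t\mid H_j)\,e^{-\int_{x_j}^t\lambda(u\mid H_j)du}\,\bar g\{y_j-G(t)\}\,dt.$$
This is bounded by $Ce^{C(K+|y_j|)}$. Given $U$, the point $x_j$ has a density, so it is almost surely a Lebesgue point of both $\Lambda$ and $G$. Lemma 1 and dominated convergence give
$$\tau(g)=E\sum_{j=1}^m w(x_j)\,\lambda(x_j\mid H_j)\,\bar g(\eta_j),\tag{6}$$
which defines a finite measure.

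Now $\bar g_b(\eta)=e^{b\eta+b^2\sigma^2/2}$, and $E\{e^{b\eta}F(\eta)\}=e^{b^2\sigma^2/2}EF(\eta+b\sigma^2)$ for any $F\ge0$. Applying this to $\eta_j$, given $(U,H_{j-1},x_j)$, proves the first identity in (5). The second follows from
$$ce^{-L|a|}\le R(a)\le Ce^{L|a|}.\tag{7}$$
The upper bound comes from A1 and Lemma 1. For the lower bound keep only $j=1$: with probability at least $c$ we have $K\le C$, $m\ge1$, $w(x_1)\ge c$ and $|\eta_1|\le1$.

Finally, A3 gives $R(a)=R(0)e^{\theta a}$, so (5) is $R(0)$ times the stated normal moment generating function. $\square$

Formula (6) holds for any nondegenerate noise with an everywhere finite moment generating function $M$. Under A3 it makes $\tau(g_b)$ proportional to $M(\theta+b)M(-b)$, whose unique minimizer is $-\theta/2$. So $\theta$ is identified even when the noise distribution is unknown.

If the coefficient in (3) is a continuous function $\theta(t)$, then $R(a)/R(0)$ is an average of $e^{a\theta(t)}$ over the support of $w$. Varying $w$ identifies $\theta(t)$, for instance near the close of an auction. Without a restriction such as (3), delayed effects cannot in general be recovered.

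**Theorem 3.** *Let $\delta>0$ be such that $w(x)>0$ for some $x<1-\delta$. For any $s$ and large enough $L$, there are two models satisfying A1–A3 that give the same distribution of the data, with $R_\delta$ constant in one and strictly increasing in the other.*

*Proof.* Take a smooth nonzero $\psi\ge0$ supported in a short subinterval of $(0,1-\delta)$ where $w>0$. Take a smooth $\phi$ with values in $[0,1]$, equal to one on $\delta+\operatorname{supp}\psi$, and supported in an interval of length below $1/2$ to the right of $\operatorname{supp}\psi$. In both models let $\sigma=1$ and $G=v\psi$, with $v=\pm1$ equiprobable.

The first model has $\Lambda=e^{v\phi}$ and $\rho=1$, so $R_\delta$ is constant. Given the history $H$ before $t$, the odds of $v=1$ are $e^{2B}$, where
$$B(t,H)=\sum_i\{y_i\psi(x_i)+\phi(x_i)\}-\int_0^t\sinh\phi.$$
The hazard given the observed history is therefore $\cosh\phi(t)+\sinh\phi(t)\tanh B(t,H)$.

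The second model takes this function as $\rho$, with $\Lambda=1$. It satisfies A1–A3 with $\theta=0$. The two models agree up to the right end of $\operatorname{supp}\psi$. Afterwards both have pure-noise responses and the same hazard given the observed history. So the data have the same distribution.

In the second model, only the terms of (4) with $\psi(x_j)>0$ depend on $a$. They equal $w(x_j)\{pf_++(1-p)f_-\}$, where
$$p=\frac{1+\tanh B(x_j,H_j^a)}2,\qquad f_\pm=\exp\Big(\pm1-\int_{x_j}^{x_j+\delta}e^{\pm\phi}\Big).$$
Here $p$ is strictly increasing in $a$, and $f_+>f_-$ because $\int\sinh\phi<1$. $\square$

## 3 Estimation

### 3.1 Sparse grids

Let $\ell=\lfloor2s\rfloor$. Take a bounded kernel $\kappa$ supported on $[0,1]$, with $\int\kappa=1$ and $\int u^i\kappa(u)du=0$ for $1\le i\le2\ell$. Put $\kappa_h(\delta)=\kappa(\delta/h)/h$ and
$$Z(g)=\sum_{j=1}^{m-1}w(x_j)\,g(y_j-y_{j+1})\,\kappa_h(x_{j+1}-x_j).$$
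We estimate $\tau(g)$ by the average $\hat\tau(g)$ of $Z(g)$ over subjects.

Write $\tau_k$ and $\hat\tau_k$ for $g(d)=d^k$. By (5), $\hat\tau_1$ estimates the scaled causal slope $\tau_1=\sigma^2R'(0)$. If $\sigma$ is known, $e^{-a^2/\sigma^2}\hat\tau(g_{a/\sigma^2})$ estimates $R(a)$. Under A3, $\theta$ is twice the mean of $\tau/\tau_0$ divided by its variance, so we take
$$\hat\theta=\frac{2\hat\tau_0\hat\tau_1}{\hat\tau_0\hat\tau_2-\hat\tau_1^2},$$
truncated to $[-L,L]$ and set to zero if the denominator vanishes. This does not require knowing $\sigma$.

### 3.2 Growing baseline rate

For denser grids we replace A1–A3 by the following.

**A4** The hazard is $r\Lambda(t)e^{\theta Y(t)}$, with $r\ge1$ known, $|\theta|\le L$ and $1/L\le\sigma\le L$. Almost surely $\|\log\Lambda\|_s+\|G\|_s\le L$, where $0<s\le1$.

Smoother paths are covered by $s=1$. Stretch time to $[0,r]$, which removes the factor $r$ from the hazard.

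Fix an integer $k\ge1$ and $\Delta\in(0,1/2]$. For each subject form disjoint windows $I=(t_I,t_I+\Delta]$ as follows. The first starts at zero. Each later one starts at the first time, at or after the end of the previous window, when the most recent response lies in $[-1,1]$. Keep the windows contained in $[0,r]$.

Let $\psi_I$ equal $1$ on the first half of $I$ and $-1$ on the second half. Define
$$Z_I(b)=\sum_{j_0,\dots,j_k}^{\ne}(y_{j_0}-y_{j_1})\prod_{i=1}^k\psi_I(x_{j_i})\prod_{i=0}^k\exp(-b\,y_{j_i-1}),$$
where the sum is over ordered tuples of distinct points of $I$. The estimator $\tilde\theta$ is the smallest minimizer over $b\in[-L,L]$ of $|\sum_IZ_I(b)|$, summing over all windows of all subjects.

At $b=\theta$ the exponential weights cancel the feedback. Each factor $\psi_I$ then reduces the confounding bias by a factor of order $r^{-s}$.

## 4 Asymptotics and inference

### 4.1 Bias

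Although the paths have only $s$ derivatives, the bias of $\hat\tau(g)$ is of order $h^{2s}$. The gain comes from integrating over the position of the pair, as the next lemma shows.

**Lemma 4.** *Let $f_0,\dots,f_p$ be $2\pi$-periodic, let $u_0,\dots,u_p\in[0,1]$, and put $I(\delta)=\int_0^{2\pi}\prod_if_i(t+u_i\delta)\,dt$. For $0<h\le1$ there is a polynomial $P$ of degree at most $\ell$ with*
$$\sup_{[0,h]}|I-P|\le Ch^{2s}\prod_i\|f_i\|_s.$$

*Proof.* Assume $\|f_i\|_s\le1$. Let $S_l$ be the de la Vallée Poussin mean that preserves frequencies up to $2^l$ and removes those from $2^{l+1}$ on. It satisfies $\|S_lf_i\|_s\le C$ and, by Jackson's theorem, $\|f_i-S_lf_i\|_\infty\le C2^{-sl}$. Let $I_l$ be $I$ with every $f_i$ replaced by $S_lf_i$.

The difference $I_l-I_{l-1}$ telescopes into $p+1$ integrals. Each has one factor $(S_l-S_{l-1})f_i$, which is $O(2^{-sl})$ and orthogonal to trigonometric polynomials of degree $2^{l-1}$. The product of the other factors has bounded Hölder norm, so it lies within $O(2^{-sl})$ of such a polynomial. Thus $|I_l-I_{l-1}|\le C2^{-2sl}$ on all of $\mathbb R$.

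As a function of $\delta$ this difference has exponential type at most $C2^l$. Bernstein's inequality bounds its derivative of order $\ell+1$ by $C2^{(\ell+1-2s)l}$. Choose $2^{-J}\asymp h$. Since $\ell+1>2s$, summation gives $|I_J^{(\ell+1)}|\le Ch^{2s-\ell-1}$ and $|I-I_J|\le Ch^{2s}$. Take for $P$ the Taylor polynomial of $I_J$ at zero. $\square$

**Lemma 5.** *Under A1–A2, $|EZ(g)-\tau(g)|\le Ch^{2s}$ for every test function and all small $h$.*

*Proof.* Condition on $U$ throughout. Let $H(t)$ be the history before $t$, let $H\oplus(t,y)$ denote $H$ with one observation appended, and let $f_y(t)$ be the $N(G(t),\sigma^2)$ density at $y$. By the chain rule, for each fixed $b$,
$$\|\Lambda\|_s+\int e^{b|y|}\|f_y\|_s\,dy\le Ce^{CK}.\tag{8}$$

We first show that averages over the past are smooth. Let $k\le\lceil s\rceil$. Suppose the derivatives of $B(t,H)$ in $(x_1,\dots,x_j,t)$ up to order $k$ are continuous and bounded by $\exp(b\max_i|y_i|)$. We claim that $\beta(t)=EB\{t,H(t)\}$ satisfies
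$$\|\beta\|_{\min(k,s)}\le Ce^{CK},\tag{9}$$
where $\|\cdot\|_0$ is the sup-norm. For $k=0$ this follows from Lemma 1. For $k\ge1$, compensating the jumps of $B\{t,H(t)\}$ shows that $\beta$ is absolutely continuous, with
$$\beta'(t)=E\,\partial_tB(t,H)+\Lambda(t)\int f_y(t)\,E\big[\rho(t,H)\{B(t,H\oplus(t,y))-B(t,H)\}\big]dy$$
and $H=H(t)$. Up to a factor $Ce^{C|y|}$, the functions under the expectations satisfy the hypothesis with $k-1$ and a larger $b$. Induction and (8) prove (9).

Next, $EZ(g)=\int\kappa_h(\delta)F(\delta)d\delta$, where
$$F(\delta)=\iiint w(t)\Lambda(t)\Lambda(t+\delta)f_y(t)f_{y'}(t+\delta)\,g(y-y')\,E[\rho\{t,H(t)\}A(\delta)]\,dt\,dy\,dy',$$
$$A(\delta)=\rho(t+\delta,H')\exp\Big\{-\delta\int_0^1\Lambda(t+u\delta)\rho(t+u\delta,H')du\Big\},\qquad H'=H(t)\oplus(t,y).$$
By (6), the mean of $F(0)$ over $U$ is $\tau(g)$.

In $A(\delta)$, expand the exponential and the functions $\rho(\cdot,H')$ up to order $\delta^\ell$, leaving $\Lambda$ unexpanded. By A2 and Lemma 1, the remainder contributes at most $Ce^{CK}\delta^{\ell+1}$ to $F$.

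Every other term is $\delta^i$, with $i\le\ell$, times an integral over $y$, $y'$ and finitely many variables $u$ of a function $I(\delta)$ as in Lemma 4. Its factors are $w$, $f_y$, $f_{y'}$, copies of $\Lambda$, and a function $\beta$. The corresponding $B(t,H)$ is $\rho(t,H)$ times derivatives of $\rho(\cdot,H\oplus(t,y))$ at $t$, each of order at most $\ell$. Since $\ell+\lceil s\rceil\le3s+1$, (9) gives $\|\beta\|_s\le Ce^{C(K+|y|)}$. All factors extend periodically with comparable norms, $w$ being extended by zero.

The kernel integrates polynomials of degree at most $2\ell$ to their value at zero. So Lemma 4 and (8) give $|\int\kappa_hF-F(0)|\le Ce^{CK}h^{2s}$. Averaging over $U$ completes the proof. $\square$

### 4.2 Asymptotic normality

Let $\tau^*$ be the measure $\tau$ computed with $w^2$ in place of $w$.

**Theorem 6.** *Assume A1–A2 and let $g$ be a test function.*

*(a) For small $h$, $E\{\hat\tau(g)-\tau(g)\}^2\le C\{h^{4s}+(nh)^{-1}\}$. Under A3 the same bound holds for $E(\hat\theta-\theta)^2$. For $h=n^{-1/(4s+1)}$ the bound is $Cn^{-4s/(4s+1)}$.*

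*(b) If $nh\to\infty$ and $nh^{4s+1}\to0$, then*
$$\sqrt{nh}\,\{\hat\tau(g)-\tau(g)\}\xrightarrow{D}N\big(0,\|\kappa\|_2^2\,\tau^*(g^2)\big),$$
*and $h$ times the sample variance of $Z(g)$ is consistent for the limiting variance. Under A3,*
$$\sqrt{nh}\,(\hat\theta-\theta)\xrightarrow{D}N\big(0,\,2(\sigma^{-2}+\theta^2)\|\kappa\|_2^2\,\tau_0^*/\tau_0^2\big).$$

*Proof.* Let $Z^{(j)}$ be the $j$th summand of $Z(g)$, taken as zero for $j\ge m$. As in the proof of Theorem 2,
$$E(|Z^{(j)}|^p\mid U,H_j)\le Ch^{1-p}e^{C(K+|y_j|)}1\{j\le m\}.$$
By Lemma 1, $\sum_jE(Z^{(j)}\mid U,H_j)$ has bounded moments. The rest of $Z(g)$ is a sum of martingale differences. Its variance is $\sum_jE(Z^{(j)})^2+O(1)\le C/h$, and its fourth moment is at most $Ch^{-3}$ by Rosenthal's inequality (Hall and Heyde, 1980, ch. 2). With Lemma 5 this proves (a) for $\hat\tau(g)$.

The argument for (6), with $\kappa^2$ in place of the indicator, gives $h\sum_jE(Z^{(j)})^2\to\|\kappa\|_2^2\tau^*(g^2)$. Because $nh\to\infty$, the fourth-moment bound yields Lyapunov's condition and the consistency of the sample variance. The bias is negligible by Lemma 5.

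Under A3, $\tau_0\tau_2-\tau_1^2=2\sigma^2R(0)^2\ge c$ by (7). Together with the truncation, this gives $|\hat\theta-\theta|\le C\sum_{k\le2}|\hat\tau_k-\tau_k|$, which completes (a).

The linear term of $\hat\theta-\theta$ is $\hat\tau(g)/\tau_0$, with
$$g(d)=\frac{d-\theta\sigma^2}{\sigma^2}-\theta\,\frac{(d-\theta\sigma^2)^2-2\sigma^2}{2\sigma^2}.$$
Under $N(\theta\sigma^2,2\sigma^2)$ this function has mean zero and variance $2\sigma^{-2}+2\theta^2$. The delta method completes (b). $\square$

If $\rho$ does not depend on the responses, then $\tau_1=0$. So, under A1–A2, the studentized $\hat\tau_1$ gives an asymptotically valid test of no feedback, consistent whenever $R'(0)\ne0$. In particular it checks the Cox assumption of joint models without specifying the latent distribution.

### 4.3 Lower bound

We now show that feedback of size $h^{2s}$ in model (3) can be imitated by a Cox process with $s$-Hölder paths, up to an $L^2$ error of order $h^{2s+1/2}$. First we approximate $Y(u)$ by signed combinations of Poisson likelihoods with smooth parameters. Then we do the same for the whole likelihood. Finally we turn the signed combinations into probability distributions.

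Set $\sigma=1$. Let $P_*$ be the law of a unit-rate Poisson process with independent $N(0,1)$ responses. For a pair $V=(\alpha,G)$ of bounded, possibly complex, functions put
$$\Phi(V)=\prod_{j=1}^m\alpha(x_j)e^{y_jG(x_j)}.$$
The norm of a pair is the sum of the norms of its components. Let $V_*=(1,0)$, and let $\mathcal V(c)$ be the set of real $V$ with $\|V-V_*\|_s\le c$.

Fix $c_0\le1/2$ so small that $\Lambda=\alpha e^{G^2/2}$ satisfies $\|\log\Lambda\|_s+\|G\|_s\le1$ on $\mathcal V(c_0)$. Model (3) with this nonrandom $(\Lambda,G)$ has $P_*$-density
$$p_\theta(V)=e^{1-\int\Lambda}\,\Phi(V)\exp\Big[\theta\sum_jy_j-\theta Y(1)-\int_0^1\Lambda(u)\{e^{\theta Y(u)}-1\}du\Big].\tag{10}$$
The envelope $\mathcal E=\prod_{j=1}^m(2e^{|y_j|})$ has all moments under $P_*$. It bounds $|Y(u)|$, $|\sum_jy_j|$, and $|\Phi(V)|$ for $V\in\mathcal V(c_0)$.

**Lemma 7.** *Fix $0<c_1\le c_0$ and $p\ge0$. Let $X=\sum_jy_j$, or $X=Y(u)$ with $u\in[0,1]$. For all small $h$ and all $V\in\mathcal V(c_0)$ there are finitely many $V_i\in\mathcal V(c_1)$ and real $b_i$ such that*
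$$\sum_i|b_i|\le Ch^{-2s},\qquad E_*\Big[\mathcal E^p\Big\{\Phi(V)X-\sum_ib_i\Phi(V_i)\Big\}^2\Big]\le Ch,$$
*uniformly in $u$ and $V$.*

*Proof.* We may take $h=2^{-J}$. On the complex Hilbert space with $\|F\|^2=E_*(\mathcal E^p|F|^2)$ define
$$\mathcal N(F)=\inf\Big\{h^{2s}\sum_i|b_i|+h^{-1/2}\Big\|F-\sum_ib_i\Phi(V_i)\Big\|\Big\},$$
over finite sums with complex $b_i$ and $V_i\in\mathcal V(c_1)$. This is a seminorm with $\mathcal N(F)\le h^{-1/2}\|F\|$. Taking real parts, it suffices to prove $\mathcal N\{\Phi(V)X\}\le C$.

For $\gamma\in L^2([0,1]^{k+1})$ let
$$T_k(V;\gamma)=e^{\sum_jy_jG(x_j)}\sum_{j_0,\dots,j_k}^{\ne}y_{j_0}\,\gamma(x_{j_0},\dots,x_{j_k})\prod_{j\notin\{j_0,\dots,j_k\}}\alpha(x_j).$$
The sum has at most $(k+1)!\,2^m$ terms. The Cauchy–Schwarz inequality and the multivariate Mecke formula (Last and Penrose, 2017, ch. 4) give
$$\|T_k(V;\gamma)\|\le C^{k+1}(k!)^{1/2}\|\gamma\|_2\tag{11}$$
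for $V$ in any uniformly bounded set. Along polynomial curves $V(z)$, both $\Phi$ and $T_k$ are entire Hilbert-valued functions, since they are pointwise entire and locally bounded in norm.

*Step 1: complex parameters.* Put $\xi=8/c_1$ and let $\Xi>3\xi$. If $F$ is entire, with $\mathcal N\{F(z)\}\le A$ on $[-1,1]$ and $\mathcal N\{F(z)\}\le B$ on $|z|\le\Xi$, then
$$\mathcal N\{F(\mathrm i\xi)\}\le A^{1-\epsilon}B^\epsilon,\qquad\epsilon=\log(3\xi)/\log\Xi.\tag{12}$$
This is trivial if $B\le A$. Otherwise compose $F\{(\zeta+\zeta^{-1})/2\}$ with any linear functional dominated by $\mathcal N$, and apply Hadamard's three-circles theorem on $1\le|\zeta|\le\Xi$. The point $\mathrm i\xi$ has a preimage with $1\le|\zeta|\le3\xi$, and the Hahn–Banach theorem gives (12).

For a complex pair $W=W_1+\mathrm iW_2$ with $\|W\|_s\le2$, define
$$W(z)=(z/\xi)W_2-(z/\xi)^2W_1.$$
Then $W(\mathrm i\xi)=W$. For $z\in[-1,1]$, $W(z)$ is real and $\|W(z)\|_s\le c_1/2$.

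*Step 2: kernels in one or two variables.* Write $[f]=\|f\|_s+h^{-s/4}\|f\|_\infty$. Let $V\in\mathcal V(c_1/2)$ and $[W]\le2$. Apply (12) to $\Phi\{V+W(z)\}$ with $\Xi=h^{-s/8}$. On this disc $\|W(z)\|_\infty\le4$, so we can take $A=h^{2s}$ and $B=Ch^{-1/2}$. Since $\epsilon=O\{1/\log(1/h)\}$, we get
$$\mathcal N\{\Phi(V+W)\}\le Ch^{2s}.$$

Take $W=(z_1f,z_0g)$. The coefficient of $z_0$ in $\Phi(V+W)$ is $T_0(V;\alpha g)$, and that of $z_0z_1$ is $T_1(V;\alpha g\otimes f)+T_0(V;gf)$. We have $[fg]\le C\|f\|_s[g]$ and $\|1/\alpha\|_s\le C$. Cauchy's formula therefore gives
$$\mathcal N\{T_k(V;\gamma)\}\le Ch^{2s}[\gamma],\qquad k=0,1.$$
For $k=1$, $[\gamma]$ denotes the infimum of $\sum[g_i][f_i]$ over finite representations $\gamma=\sum g_i\otimes f_i$.

Now apply (12) to $T_k\{V_*+W(z);\gamma\}$, using (11) for $B$. This time take $\Xi$ constant, and so large that $\tfrac32s(1-\epsilon)-\tfrac12\epsilon\ge\tfrac43s$. For every complex $V$ with $\|V-V_*\|_s\le2$ we obtain
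$$\mathcal N\{T_k(V;\gamma)\}\le C\,\Gamma(\gamma),\qquad\Gamma(\gamma)=(h^{2s}[\gamma])^{1-\epsilon}(h^{-1/2}\|\gamma\|_2)^\epsilon,\quad k=0,1.$$
This settles the case $X=\sum_jy_j$, because then $\Phi(V)X=T_0(V;\alpha)$ and $\Gamma(\alpha)\le C$.

*Step 3: more variables.* Let $V\in\mathcal V(c_0)$ and $k\le1$. The coefficient of $z_1\cdots z_q$ in $T_k\{V+(\sum_iz_if_i,0);\gamma\}$ is $T_{k+q}(V;\gamma\otimes f_1\otimes\dots\otimes f_q)$. Cauchy's formula on the circles $|z_i|=1/(q\|f_i\|_s)$ gives
$$\mathcal N\{T_{k+q}(V;\gamma\otimes f_1\otimes\dots\otimes f_q)\}\le C\,\Gamma(\gamma)\,e^qq!\prod_i\|f_i\|_s.\tag{13}$$

*Step 4: expansion of $Y(u)$.* With $\chi=1_{(0,\infty)}$, almost surely
$$Y(u)=\sum_jy_j\,\chi(u-x_j)\prod_{i\ne j}\{1-\chi(x_i-x_j)+\chi(x_i-u)\}.$$
In $L^2[-1,1]$ we have $\chi=\sum_{l\ge0}\chi_l$, where $\chi_0=1/2$ and $\chi_l(x)=(2/\pi)\sum\sin(\omega x)/\omega$, summed over odd $\omega\in[2^{l-1},2^l)$. The Fourier coefficients of $\chi_l$ have bounded absolute sum. Also $\|\chi_l\|_2\le C2^{-l/2}$ and $\|\chi_l\|_s\le C2^{sl}$.

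Thus $\Phi(V)Y(u)$ is the sum of the terms $\pm T_k(V;\gamma)/k!$, where
$$\gamma(t_0,\dots,t_k)=\alpha(t_0)\chi_{l_0}(u-t_0)\prod_{i=1}^k\alpha(t_i)\chi_{l_i}(t_i-v_i).$$
The sum runs over $k\ge0$, levels $l_0,\dots,l_k\ge0$ and choices $v_i\in\{t_0,u\}$.

Let $M$ be the largest $l_i$ with $i\ge1$ and $v_i=t_0$, or zero if there is none. Let $D=\sum_{i=0}^kl_i-M$. Integrating over $t_0$ last gives $\|\gamma\|_2\le C^{k+1}2^{-(M+D)/2}$. By (11) the series converges absolutely in norm, and
$$\mathcal N\{T_k(V;\gamma)/k!\}\le C^{k+1}(k!)^{-1/2}\,2^{(J-M-D)/2}.\tag{14}$$

For $M<J$ we also have
$$\mathcal N\{T_k(V;\gamma)/k!\}\le C^{k+1}\,2^{sD-4s(J-M)/3}.\tag{15}$$
To prove this, suppose first that some $v_i=t_0$. By symmetry we may assume that $M$ is attained at $i=1$. Expand the other factors with $v_i=t_0$ in their Fourier series. This writes $\gamma$ as a combination, with coefficients of absolute sum at most $C^k$, of kernels $\gamma'\otimes f_2\otimes\dots\otimes f_k$. Here $\|f_i\|_s\le C2^{sl_i}$ and
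$$\gamma'(t_0,t_1)=\alpha(t_0)\alpha(t_1)\chi_{l_0}(u-t_0)\,e^{\mathrm i\omega t_0}\chi_M(t_1-t_0),\qquad|\omega|\le k2^M.$$
We have $\|\gamma'\|_2\le C2^{-M/2}$. Expanding $\chi_M$ as well gives $[\gamma']\le C^{k+1}2^{sl_0+2s\max(M,J/4)}$. Since $J-\max(M,J/4)\ge\frac34(J-M)$, the choice of $\epsilon$ yields
$$\Gamma(\gamma')\le C^{k+1}2^{sl_0-4s(J-M)/3}.$$
Then (13) proves (15). If no $v_i$ equals $t_0$, the same bounds hold with $M=0$ and $\gamma'(t_0)=\alpha(t_0)\chi_{l_0}(u-t_0)$.

*Step 5: summation.* For $M\ge J$ use (14). For $M<J$ take the geometric mean of (15) and (14), with weights $\vartheta$ and $1-\vartheta$ chosen so that $(1-\vartheta)/2=7s\vartheta/6$. The exponent of 2 becomes $-s\vartheta(D+J-M)/6$. In both cases the term is at most
$$C^{k+1}(k!)^{-c}\,2^{-c(D+|J-M|)}.$$
For each $k$ there are $2^k$ choices of the $v_i$ and at most $k+1$ possibilities for the position of $M$. The sums over levels are geometric. The total is therefore at most $\sum_kC^{k+1}(k!)^{-c}<\infty$, uniformly in $J$. $\square$

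**Lemma 8.** *For small $h$, $0\le\theta\le h^{2s}$ and $V\in\mathcal V(c_0)$, there is a finitely supported signed measure $\mu_V$ on $\mathcal V(c_0)$, of total mass zero, such that*
$$|\mu_V|\{\mathcal V(c_0)\}\le C\theta h^{-2s},\qquad\Big\|p_\theta(V)-p_0(V)-\int p_0\,d\mu_V\Big\|_{L^2(P_*)}\le C\theta h^{1/2}.$$

*Proof.* Let $q_0=\lceil1/(4s)\rceil$, so that $\theta^{q_0}\le h^{1/2}$. Expand (10) in $\theta$ to order $q_0$. For $\theta\in[0,1]$, both $p_\theta$ and the required derivatives of its logarithm are bounded by $C\mathcal E^C$. So the remainder has norm at most $C\theta h^{1/2}$.

The term of order $q\ge1$ is $\theta^q$ times an integral of products $\Phi(V)X_1\cdots X_q$, with each $X_i$ as in Lemma 7. The integral is against a nonrandom signed measure of bounded variation.

Since $\Phi(\alpha,G)\Phi(\alpha',G')=\Phi(\alpha\alpha',G+G')$, we can choose $c_1$ so that any product of at most $q_0$ functions $\Phi(V_i)$, with $V_i\in\mathcal V(c_1)$, equals $\Phi(V')$ for some $V'\in\mathcal V(c_0)$. Apply Lemma 7, with $p=4q_0$, to $\Phi(V)X_1$ and to $X_i=\Phi(V_*)X_i$ for $i\ge2$, and multiply the approximations.

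The resulting coefficients have absolute sum at most $Ch^{-2sq}$. Every exact or approximate factor is bounded by $Ch^{-2s}\mathcal E^2$, so telescoping bounds the $L^2(P_*)$ error by $Ch^{-2s(q-1)}h^{1/2}$. Multiplying by $\theta^q\le\theta h^{2s(q-1)}$ gives the two stated bounds. They pass to the integrals, which are $L^2$ limits of finite combinations with bounded absolute sum of coefficients.

Each $\Phi(V')$ is a bounded multiple of $p_0(V')$, so we obtain a measure $\mu_V$. Its total mass is $O(\theta h^{1/2})$, because all the densities integrate to one. An atom at $V_*$ cancels this mass and changes only the constants. $\square$

**Theorem 9.** *For every $s>0$ there is $c>0$ such that the following holds for all large $n$. There are two current-response models with $\sigma=1$ and $\|\log\Lambda\|_s+\|G\|_s\le1$, one with $\theta=0$ and one with $\theta=cn^{-2s/(4s+1)}$, whose $n$-sample distributions are within $1/2$ in total variation.*

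*Consequently the minimax mean squared error is of exact order $n^{-4s/(4s+1)}$ for $\theta$ under A1–A3, for $\theta$ in the submodel (3) of that class, and for $\tau_1$ under A1–A2.*

*Proof.* Let $h=n^{-1/(4s+1)}$ and $\theta=ch^{2s}$. Take $c$ so small that every $\mu_V$ has variation at most $1/2$.

Let $Q_0$ be the unit mass at $V_*$, and define $Q_{k+1}=\int|\mu_V|\,Q_k(dV)$. These measures are finitely supported, and their sum has mass $z\in[1,2]$. The probability measure $Q=\sum_kQ_k/z$ satisfies $Q=Q_0/z+\int|\mu_V|\,Q(dV)$. Hence
$$Q'=Q+\int\mu_V\,Q(dV)\ \ge\ Q_0/2$$
is also a probability measure.

Consider model (3) with coefficient $\theta$ and latent distribution $Q$, and the Cox model with latent distribution $Q'$. Their densities are $p=\int p_\theta\,dQ$ and $p'=\int p_0\,dQ'\ge1/2$. By Lemma 8 and Minkowski's inequality,
$$E_*\frac{(p-p')^2}{p'}\le C\theta^2h=\frac{Cc^2}n.$$
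The $n$-sample chi-square divergence is thus at most $e^{Cc^2}-1$. For small $c$ this gives the total variation bound.

Both models satisfy A1–A3. Their values of $\tau_1$ are $\theta R(0)$ and $0$, and $R(0)$ is bounded below by (7). Le Cam's two-point inequality gives the lower bounds, and Theorem 6 gives the upper bounds. $\square$

### 4.4 Growing baseline rate

We return to A4, in stretched time. Let $\bar Z_I(b)$ be the expectation of $Z_I(b)$ given $U$ and the history up to $t_I$. The next lemma shows that the factors $\psi_I$ reduce the bias while the slope in $b$ stays bounded below.

**Lemma 10.** *Assume A4 and fix $\Delta\le\Delta_0(k,s,L)$, with $\Delta_0$ sufficiently small. For every window and every $b\ne\theta$ in $[-L,L]$,*
$$|\bar Z_I(\theta)|\le Cr^{-ks},\qquad\frac{\bar Z_I(b)-\bar Z_I(\theta)}{b-\theta}\ge c.$$

*Proof.* Put $\beta=\theta-b$. Compensating the sum one point at a time, from the latest to the earliest, gives
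$$\bar Z_I(b)=\int_{I^{k+1}}\prod_{i=0}^k\Lambda(t_i)\prod_{i=1}^k\psi_I(t_i)\;E^\circ\{(\zeta_0-\zeta_1)e^{\beta S}\}\,dt_0\cdots dt_k,\qquad S=\sum_{i=0}^kY(t_i).$$
Under $E^\circ$ the process runs from its state at $t_I$, with extra points inserted at $t_0,\dots,t_k$. These carry independent responses $\zeta_i\sim N(G(t_i),\sigma^2)$.

For $\beta=0$ the integral factorizes as
$$\Big(\int_I\Lambda G\int_I\psi_I\Lambda-\int_I\Lambda\int_I\psi_I\Lambda G\Big)\Big(\int_I\psi_I\Lambda\Big)^{k-1}.$$
We have $\int\psi_I=0$, and $\Lambda$ and $\Lambda G$ oscillate by at most $C(\Delta/r)^s$ on $I$. This proves the first bound.

Until the last step, constants will not depend on $\Delta$. Let $i^*$ index the largest $t_i$, and let $y_I\in[-1,1]$ be the response in force when the window opens. Put
$$\zeta_i'=\zeta_i-G(t_i)+G(t_I),\qquad S'=y_I+\sum_{i\ne i^*}\zeta_i'.$$
Before the first point of $I$ that was not inserted, the hazard is at most $C\exp(L\max_i|\zeta_i|)$. So such a point occurs with probability $O(\Delta)$. If none occurs, $|S-S'|\le C\Delta^s$.

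The argument of Lemma 1, applied between inserted points, bounds all exponential moments of $|S|$. The mean value theorem and the Cauchy–Schwarz inequality then give
$$E^\circ\Big\{(\zeta_0-\zeta_1)\frac{e^{\beta S}-1}\beta\Big\}=\frac{E\{(\zeta_0'-\zeta_1')e^{\beta S'}\}}\beta+O(\Delta^{1/2}+\Delta^s).$$
By normality, the main term is $\sigma^2E(e^{\beta S'})\,(1\{i^*=1\}-1\{i^*=0\})$. The factor $E(e^{\beta S'})$ does not depend on the $t_i$, and it is bounded away from zero and infinity.

Let $\Psi(t)=\int_{t_I}^t\psi_I$, which vanishes at both ends of $I$. The integral of $\prod_{i\ge1}\psi_I(t_i)$ over $\{i^*=0\}$ is $\int_I\Psi^k=2(\Delta/2)^{k+1}/(k+1)$. Over $\{i^*=1\}$ it is
$$\int_I(t-t_I)\,\psi_I(t)\Psi^{k-1}(t)\,dt=-\frac1k\int_I\Psi^k.$$
Replacing each $\Lambda(t_i)$ by $\Lambda(t_I)$, we obtain
$$\frac{\bar Z_I(b)-\bar Z_I(\theta)}{b-\theta}=\Delta^{k+1}\Big\{\frac{\sigma^2\Lambda(t_I)^{k+1}E(e^{\beta S'})}{k\,2^k}+O(\Delta^{1/2}+\Delta^s)\Big\}.$$
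For small fixed $\Delta$ this is bounded below by a positive constant. $\square$

**Theorem 11.** *Assume A4, and fix $k\ge1$ and $\Delta$ as in Lemma 10. Then*
$$\tilde\theta-\theta=O_P\{(nr)^{-1/2}+r^{-ks}\},$$
*uniformly in $n\ge1$, $r\ge1$ and the model. In particular, if $r\ge n^\varepsilon$ and $2ks\ge1+1/\varepsilon$, the rate is $(nr)^{-1/2}$. No estimator has a uniformly faster rate than $(nr)^{-1/2}$.*

*Proof.* Let $M(b)=\sum_I\{Z_I(b)-\bar Z_I(b)\}$. Given the latent variables, $M(b)$ and $M'(b)$ are sums of at most $nr/\Delta$ martingale differences. These have bounded conditional variances, by the argument of Lemma 1 applied within a window. Hence
$$E\sup_{|b|\le L}|M(b)|\le E|M(0)|+\int_{-L}^LE|M'(b)|\,db\le C\sqrt{nr}.$$
Let $\nu$ be the total number of windows. Since $|\sum_IZ_I(\tilde\theta)|\le|\sum_IZ_I(\theta)|$, Lemma 10 gives
$$c\,\nu\,|\tilde\theta-\theta|\le2\sup_{|b|\le L}|M(b)|+C\nu r^{-ks}.$$

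It remains to show that $nr/\nu=O_P(1)$. Continue $\Lambda$ and $G$ as constants beyond $r$. At the end of a window the current response $y$ satisfies $Ee^{L|y|}\le C$. The waiting time after a response $y$ has conditional mean at most $Ce^{L|y|}$. Each new response falls in $[-1,1]$ with conditional probability at least $c$. So the expected time between consecutive window starts is bounded, and the $i$th start has mean at most $C(i-1)$.

By Markov's inequality, a subject has fewer than $xr$ windows with probability at most $Cx$, for any $x>0$. A second application, to the number of such subjects, gives $P(\nu<xnr/2)\le2Cx$. This proves the rate.

For the last assertion take $\Lambda=1$, $G=0$ and $\sigma=1$. The Kullback–Leibler divergence between the models with coefficients $0$ and $\theta$ is
$$n\int_0^rE_0\{e^{\theta Y(t)}-1-\theta Y(t)\}dt\le nr(e^{\theta^2/2}-1).$$
Le Cam's inequality with $\theta=c(nr)^{-1/2}$ completes the proof. $\square$

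Theorems 9 and 11 determine the optimal rate in model (3), with bounded Hölder norms, for sparse grids and for polynomially growing baseline rates. They leave it open when $r\to\infty$ more slowly than every power of $n$.
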